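# Short proofs of the approximation guarantees for the diagonal relaxation of cardinality minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei bounded the approximation ratio of the diagonal relaxation of quadratically-constrained cardinality minimization in four settings: general matrices, matrices with random eigenvectors, diagonally dominant matrices, and nearly coordinate-aligned ellipsoids. We derive all four bounds from one comparison lemma and replace the two long arguments of the original analysis. For random eigenvectors, a comparison of two volumes gives a single probability bound that implies both of the original ones. For nearly aligned ellipsoids, a one-line matrix identity replaces the perturbation theory of nonsymmetric matrices and gives better constants under a weaker hypothesis. The proofs are self-contained.

## 1 Introduction

Given a positive definite $N\times N$ matrix $Q$, a vector $c\in\mathbb R^N$ and a number $\gamma>0$, we seek a point with as many zero components as possible in the ellipsoid
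$$
\mathcal E_Q=\{x:(x-c)^TQ(x-c)\le\gamma\}. \tag{1.1}
$$
Let $K^*$ be the largest attainable number of zeros. The problem occurs in sparse filter design and in subset selection for regression.

When $Q$ is diagonal, the problem is solved by sorting. Wei and Oppenheim [8] therefore proposed replacing $Q$ by a diagonal matrix $D$ with $0\preceq D\preceq Q$, which enlarges the ellipsoid. Gao and Li [3] used a related relaxation in optimal control. The *diagonal relaxation* is the tightest such replacement, and its value is
$$
K_d=\min_{\substack{D\text{ diagonal}\\ 0\preceq D\preceq Q}}\ \ \max_{x\in\mathcal E_D}\ \#\{n:x_n=0\}. \tag{1.2}
$$

The main theoretical result of Wei [7] is a bound on $K_d/K^*$, given in four versions (Theorems 4.2, 4.4, 4.5 and 4.7 there). We know of no later proof of these bounds. Recent guarantees such as those of Yi and Li [9] concern a different relaxation and measure regression error rather than cardinality.

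This paper proves all four versions, with three simplifications.

* **One comparison.** The proofs in [7] first characterize $K^*$ by a minimization over subsets and $K_d$ by a family of semidefinite programs. We work directly from (1.1) and (1.2), using one feasible point and one enclosing ellipsoid. The choice of these two objects and the averaging step are Wei's. The first version already had a short proof, and for it the saving is only the removal of the two characterizations.
* **Random eigenvectors.** The original proof passes to Gaussian variables, applies a Chernoff bound, and solves a constrained minimization in two regimes. We enclose a cone in one explicit ellipsoid and compare volumes.
* **Nearly aligned ellipsoids.** The original proof diagonalizes a nonsymmetric matrix over $\mathbb C$, invokes an eigenvalue perturbation theorem, and examines an arc in the complex plane. We subtract a multiple of the identity and use the triangle inequality.

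The tools behind the last two items are known. Enclosing a cone in a ball is a standard way to bound spherical caps [1, 6]. The determinant that results here is also what the Gaussian calculation of [2, 7] produces, and we estimate it with a logarithmic inequality of the kind used by Laurent and Massart [4]. Subtracting a multiple of the identity is the easy half of Stampfli's formula for the norm of a derivation [5]. No result of these papers is assumed below.

Sect. 2 contains the comparison lemma and Sect. 3 the four guarantees. Sect. 4, which the proofs do not need, settles an ambiguity in the notation of [7, Theorem 4.4]. Sect. 5 concludes.

### 1.1 Notation

We write $x_Z$ and $Q_{YZ}$ for subvectors and submatrices, $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the positive semidefinite order. The matrix $\operatorname{Diag}(Q)$ is the diagonal part of $Q$. The extreme eigenvalues of $Q$ are $\lambda_{\min}$ and $\lambda_{\max}$, and $\kappa=\lambda_{\max}/\lambda_{\min}$. For complementary index sets $Y$ and $Z$, the Schur complement is
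$$
Q/Q_{YY}=Q_{ZZ}-Q_{ZY}Q_{YY}^{-1}Q_{YZ}=\big((Q^{-1})_{ZZ}\big)^{-1}.
$$
The *truncation* of $c$ to $Z$ is the vector that equals $c$ on $Z$ and vanishes elsewhere.

## 2 Preliminaries

All four guarantees have the same form, which we describe first. Fix a positive definite diagonal matrix $W$, a number $\alpha>0$, and numbers $\beta_1,\dots,\beta_N\ge\alpha$. Let $Z(K)$ index the $K$ smallest of the values $W_{nn}c_n^2$, with ties broken in a fixed way. Let $S_K$ be the sum of these values and $Y(K)$ the complement of $Z(K)$. Put
$$
\underline K=\max\{K:\beta_KS_K\le\gamma\},\qquad
\overline K=\max\{K:\alpha S_K\le\gamma\},\qquad
r=\frac{\beta_{\underline K+1}}{\alpha}. \tag{2.1}
$$
Both maxima range over $0\le K\le N$, with $K=0$ always admitted, and we set $\beta_{N+1}=\beta_N$. The guarantee to be proved is
$$
\underline K\le K^*\le K_d\le\overline K\le\lceil(\underline K+1)r\rceil-1. \tag{2.2}
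$$
For $\underline K\ge1$, division gives the bound on the approximation ratio stated in [7]:
$$
\frac{K_d}{K^*}\le\frac{\overline K}{\underline K}\le\frac{\lceil(\underline K+1)r\rceil-1}{\underline K}. \tag{2.3}
$$

**Lemma 2.1.** *The chain (2.2) holds under the following two conditions:*

(i) *$\alpha W\preceq Q$;*

(ii) *if $K=\underline K\ge1$, then some vector $y$ that agrees with $c$ on $Z(K)$ satisfies $y^TQy\le\beta_KS_K$.*

*Proof.* The first inequality is trivial if $\underline K=0$. Otherwise $c-y$ lies in $\mathcal E_Q$ and has at least $\underline K$ zeros. The second inequality holds because $\mathcal E_Q\subseteq\mathcal E_D$ whenever $D\preceq Q$. For the third, take $D=\alpha W$: a point of $\mathcal E_D$ with $K$ zeros forces $\alpha S_K\le\gamma$.

The last inequality says that $\overline K<kr$, where $k=\underline K+1$. This is clear if $\overline K<k$. Otherwise, since the averages $S_K/K$ are nondecreasing,
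$$
\alpha\,\frac{\overline K}{k}\,S_k\le\alpha S_{\overline K}\le\gamma<\beta_kS_k .
$$
Dividing by $S_k>0$ gives $\overline K<kr$. ∎

## 3 Diagonal relaxation

Each theorem in this section specifies $W$, $\alpha$ and $\beta_K$. Its proof checks conditions (i) and (ii) of Lemma 2.1.

### 3.1 Eigenvalue-based approximation guarantees

The first guarantee, [7, Theorem 4.2], applies to every $Q$.

**Theorem 3.1.** *The chain (2.2) holds with*
$$
W=I,\qquad \alpha=\lambda_{\min},\qquad \beta_K=\lambda_{\max}\big(Q/Q_{Y(K)Y(K)}\big).
$$

*Proof.* Condition (i) is immediate. Write $Z=Z(K)$ and $Y=Y(K)$. Extending any vector $y_Z$ by $y_Y=-Q_{YY}^{-1}Q_{YZ}y_Z$ gives
$$
\alpha\|y_Z\|^2\le y^TQy=y_Z^T(Q/Q_{YY})y_Z\le\beta_K\|y_Z\|^2 .
$$
Thus $\beta_K\ge\alpha$, and the choice $y_Z=c_Z$ gives (ii). ∎

For an invertible diagonal $T$, the maps $x\mapsto Tx$ and $D\mapsto T^{-1}DT^{-1}$ show that the instance $(T^{-1}QT^{-1},Tc)$ has the same $K^*$ and $K_d$ as $(Q,c)$. Applying Theorem 3.1 to this instance gives the scaled version [7, Corollary 4.3], in which the values to be sorted should read $T_{nn}^2c_n^2$.

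When the eigenvectors are random, $\beta_K$ can be taken close to the mean eigenvalue. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues, let $\Lambda$ be the diagonal matrix they form, and put
$$
\bar\lambda=\frac1N\sum_n\lambda_n,\qquad
\sigma^2=\frac1N\sum_n(\lambda_n-\bar\lambda)^2,\qquad
b=\max_n\lambda_n-\bar\lambda .
$$
Define
$$
p(t)=\exp\Big(-\frac{Nt^2}{4(\sigma^2+bt)}\Big)\quad\text{for }0<t<b,\qquad p(t)=0\quad\text{for }t\ge b .
$$

**Theorem 3.2.** *Fix $\Lambda$, $c$, $\gamma$ and $\epsilon>0$. Let $Q=V\Lambda V^T$, where $V$ is a uniformly random orthogonal matrix. With probability at least $1-p(\epsilon\bar\lambda)$, the chain (2.2) holds with*
$$
W=I,\qquad\alpha=\lambda_{\min},\qquad\beta_K=(1+\epsilon)\bar\lambda .
$$

This implies [7, Theorem 4.4]. With $t=\epsilon\bar\lambda$, the failure probability allowed there is $0$ for $t\ge b$. For $t<b$ it is
$$
\begin{cases}
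\exp\Big(-\dfrac N8\,\dfrac{t^2}{\sigma^2+t^2}\Big) & \text{if } t(b-t)\le\sigma^2+t^2,\\[2ex]
\exp\Big(-\dfrac N8\,\dfrac{t}{b+t}\Big) & \text{otherwise,}
\end{cases} \tag{3.1}
$$
the second case being the interval called $\mathcal I$ in [7]. Now $\sigma^2+bt=(\sigma^2+t^2)+t(b-t)$. This is at most $2(\sigma^2+t^2)$ in the first case and at most $2t(b+t)$ in the second, so $p(t)$ never exceeds (3.1). Here $\underline K$ is computed from $\beta_K=(1+\epsilon)\bar\lambda$, as the proof in [7] requires. Sect. 4 shows that the value of $\underline K$ from Theorem 3.1 cannot be used instead.

The only probabilistic input is the following lemma.

**Lemma 3.3.** *Let $\Lambda$ be any real diagonal matrix and let $u$ be uniform on the unit sphere. Then $\Pr(u^T\Lambda u>\bar\lambda+t)\le p(t)$ for all $t>0$.*

*Proof.* The event is empty for $t\ge b$, so let $t<b$. Put
$$
s=\frac{t}{\sigma^2+bt},\qquad h_n=1+s(\bar\lambda+t-\lambda_n),\qquad h=\min_nh_n=\frac{\sigma^2+t^2}{\sigma^2+bt}\in(0,1).
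$$
The event says that $\sum_nh_nu_n^2<1$. Its probability is the fraction of the unit ball occupied by the segments joining $0$ to such points $u$. All these segments lie in the ellipsoid $\sum_nh_nx_n^2\le1$. Comparing volumes, the probability is at most $\prod_nh_n^{-1/2}$.

For $z\ge h$ we have
$$
\log z=(z-1)-\int_1^z\frac{w-1}{w}\,dw\ \ge\ (z-1)-\frac{(z-1)^2}{2h}.
$$
The numbers $h_n-1$ have mean $st$ and mean square $s^2(\sigma^2+t^2)=sth$. Hence $\sum_n\log h_n\ge Nst/2$, and $\prod_nh_n^{-1/2}\le e^{-Nst/4}=p(t)$. ∎

*Proof of Theorem 3.2.* Condition (i) always holds. Let $y$ be the truncation of $c$ to $Z(\underline K)$, which does not depend on $V$. If $y=0$, then (ii) holds. Otherwise $u=V^Ty/\|y\|$ is uniform on the sphere and $y^TQy=(u^T\Lambda u)\,S_{\underline K}$. By Lemma 3.3, condition (ii) fails with probability at most $p(\epsilon\bar\lambda)$. ∎

### 3.2 The diagonally dominant case

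For a nonempty index set $Z$, measure the off-diagonal part of $Q_{ZZ}$ by
$$
\delta(Z)=\max_{m\in Z}\sum_{n\in Z\setminus\{m\}}\frac{|Q_{mn}|}{\sqrt{Q_{mm}Q_{nn}}},
$$
and let $\delta=\delta(\{1,\dots,N\})$. The next statement is [7, Theorem 4.5].

**Theorem 3.4.** *If $\delta<1$, the chain (2.2) holds with*
$$
W=\operatorname{Diag}(Q),\qquad\alpha=1-\delta,\qquad\beta_K=1+\delta(Z(K)).
$$

*Proof.* For $y$ supported on $Z$, the arithmetic–geometric mean inequality gives
$$
|y^T(Q-W)y|\le\sum_{\substack{m,n\in Z\\ m\ne n}}\frac{|Q_{mn}|}{\sqrt{Q_{mm}Q_{nn}}}\cdot\frac{Q_{mm}y_m^2+Q_{nn}y_n^2}{2}\le\delta(Z)\,y^TWy .
$$
Taking $Z=\{1,\dots,N\}$ gives (i). Taking $y$ to be the truncation of $c$ to $Z=Z(\underline K)$ gives (ii). ∎

### 3.3 The nearly coordinate-aligned case

Write $Q=V\Lambda V^T$ with $V$ orthogonal and the eigenvalues in any order. Let $\rho$ be the spectral radius of $\Delta=V-I$. Since $\Delta$ is normal, $\rho=\|\Delta\|$.

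**Theorem 3.5.** *Suppose that $\eta=(\kappa-1)\rho<1$. Then the chain (2.2) holds with $W=\Lambda$ and any constants*
$$
0<\alpha\le1-\eta,\qquad\beta_K=\beta\ge1+\eta .
$$

Theorem 4.7 of [7] is the special case in which $\kappa\rho<1$, $\alpha=1-\kappa\rho$ and $\beta=1+\kappa(\rho+\rho^2)$. The best choice allowed here gives $r=(1+\eta)/(1-\eta)$. This tends to $1$ when the axes become aligned, and also when the ellipsoid becomes spherical with $\rho$ fixed.

*Proof.* Let $M=\Lambda-\frac12(\lambda_{\max}+\lambda_{\min})I$, so that $2\|M\|=\lambda_{\max}-\lambda_{\min}$. Since $VV^T=I$,
$$
Q-\Lambda=VMV^T-M=\Delta MV^T+M\Delta^T .
$$
Therefore $\|Q-\Lambda\|\le2\rho\|M\|=\eta\lambda_{\min}$. As $\lambda_{\min}I\preceq\Lambda$, it follows that
$$
(1-\eta)\Lambda\preceq Q\preceq(1+\eta)\Lambda .
$$
The left inequality gives (i). The right one, applied to the truncation of $c$ to $Z(\underline K)$, gives (ii). ∎

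## 4 The threshold in the random case

The statement of [7, Theorem 4.4] reuses the symbol $\underline K$ without redefining it, while its proof substitutes $(1+\epsilon)\bar\lambda$ for the Schur complement eigenvalue. Theorem 3.2 follows the proof. To confirm that no valid claim is lost, we show that the statement is false if $\underline K$ keeps its value from Theorem 3.1. Call that value $K_0$.

Let $N$ be large and even, let $c$ be the all-ones vector, and take $\gamma=N+0.05$ and $\epsilon=0.05/N$. Let the eigenvalues be $1$, $1+4.2/N$ and $3/2$, with multiplicities $N/2$, $N/2-1$ and $1$. Then
$$
\operatorname{tr}(Q-I)\to2.6,\qquad \sigma^2\sim\frac1{4N},\qquad b\to\frac12,\qquad r=(1+\epsilon)\bar\lambda=1+\frac{2.65+o(1)}N .
$$
The first case of (3.1) applies, and the promised success probability tends to $1-e^{-1/800}>0$.

Let $P$ be the orthogonal projection onto the eigenspace for $1$, and let $v$ be the column of $V$ belonging to $3/2$. Apply Lemma 3.3 with $t=N^{-1/4}$ to coordinate projections and their complements, and take a union bound. With probability tending to $1$, uniformly in $n$ and $K$,
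$$
P_{nn}=\tfrac12+o(1),\qquad c^TPc=\big(\tfrac12+o(1)\big)N,\qquad\|v_{Z(K)}\|^2=\tfrac KN+o(1).
$$
We estimate $K_d$, $K^*$ and $K_0$ on this event.

*First, $K_d=N$.* Put $R=\operatorname{Diag}(P)^{-1/2}$ and $E=R-\sqrt2I$, so $\|E\|=o(1)$. The matrix $RPR$ is positive semidefinite with unit diagonal. Since $(Q-I)P=0$, every diagonal $D\preceq Q$ satisfies
$$
c^TDc=\operatorname{tr}(DRPR)\le\operatorname{tr}(QRPR)=N+\operatorname{tr}\big((Q-I)EPE\big)=N+o(1)<\gamma .
$$
Thus every admissible $\mathcal E_D$ contains $0$.

*Second, $K^*\le N-3$.* Suppose that $x\in\mathcal E_Q$ has at most two nonzero components. The zero components contribute at least $N-2$ to $\|x-c\|^2\le\gamma$, so $\|x\|=O(1)$. From $Q\succeq I+(4.2/N)(I-P)$ we obtain the contradiction
$$
\gamma\ge N-2+\frac{4.2}N\,\|(I-P)(x-c)\|^2=N+0.1+o(1).
$$

*Third, $K_0\sim3N/4$.* In norm, $Q^{-1}=I-\frac13vv^T+O(1/N)$. Hence the number $\beta_K$ of Theorem 3.1 equals $(1-K/(3N))^{-1}+o(1)$, uniformly in $K$. The largest $K$ with $K\beta_K\le\gamma$ is therefore $(3/4+o(1))N$.

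It follows that $(K_0+1)(r-1)\to1.9875$, and for large $N$,
$$
\frac{\lceil(K_0+1)r\rceil-1}{K_0}=1+\frac2{K_0}<1+\frac3N<\frac{K_d}{K^*}.
$$
So the bound with $K_0$ in place of $\underline K$ holds with probability tending to $0$, below the promised value.

## 5 Conclusion

Each of the four guarantees of [7] follows from one enclosing diagonal ellipsoid and one feasible point. Verifying these two objects takes a completed square in general, a volume comparison for random eigenvectors, the arithmetic–geometric mean inequality under diagonal dominance, and a scalar shift for nearly aligned axes. The second and fourth arguments also strengthen the original statements.
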